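# The Price of Weak Correlation under Arbitrary Prior Knowledge: A Power Law for Private Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy releases a sum of $n$ independent tuples with constant error. For correlated tuples, a common proposal is to scale the noise by the total correlation between the attacked tuple and the others, maximized over the adversary's prior knowledge. This poses a basic problem: if that total is at most $\eta$, how accurately can a sum be released? We answer it for arbitrary finitely supported joint distributions, up to a constant factor in $\eta$. For every $\eta>0$ and every privacy budget, the optimal error under prior (Bayesian) differential privacy is $n^{\gamma/(1+2\gamma)}$ with $\gamma=\Theta(\eta)$. Thus arbitrarily weak correlation can force polynomial error on every mechanism. As $\eta$ grows, the exponent approaches $1/2$, the exponent of local differential privacy. It never reaches $1/2$, because hyperbolic secant noise does polynomially better for every finite $\eta$.

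**Index Terms:** privacy leakage, correlated data, prior knowledge, total influence, minimax error.

## I. Introduction

Differential privacy (DP) [1] limits what an adversary can infer about a tuple when the tuples are independent. Under correlation this guarantee can fail [2], and the leakage depends on which tuples the adversary already knows [3].

Li, Ren, Yang and Yang [4] asked how correlation, prior knowledge and sensitivity together determine the leakage. For Gaussian data and Laplace noise they found an exact answer. The leakage is the shift that the attacked tuple causes in the conditional mean of the query, divided by the noise scale. For discrete data they proposed a chain rule that accumulates pairwise conditional correlations.

These formulas suggest a principle: if the correlations have a small total for every adversary, then little noise is needed. The next example indicates how the principle can fail.

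**Example 1.** *Let $S$ be a sum of $n$ random signs. Reweight their law by $1+u\cos(S/q)$, where $q\ll\sqrt n$ and the hidden number $u$ is correlated with a secret tuple. Any answer with error much smaller than $q$ carries information about the secret. Now consider two adversaries.*

1. *A weak adversary misses far more than $q^2$ signs. To him each missing sign is almost unbiased, whatever $u$ is. He sees almost no correlation.*
2. *A strong adversary misses about $q^2$ signs, and their biases do depend on $u$. But suppose that other attributes disclose $u$ gradually as more tuples become known. Then he already knows $u$, and the secret tells him almost nothing more about the signs.*

*If the disclosure can be paced for every set of known tuples, no adversary sees a strong correlation, and yet every accurate answer leaks.*

We show that such pacing is possible and determine its cost. Let $\eta$ bound the total conditional influence of one tuple on the others, and put
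$$\alpha(\gamma)=\frac{\gamma}{1+2\gamma}.$$
The paper makes three contributions.

1. We construct a joint distribution of total influence at most $\eta$ on which **every** private mechanism has error at least $n^{\alpha(c\eta)}$, where $c>0$ is an absolute constant (Theorem 3).
2. We give one mechanism with error $O(n^{\alpha(2\eta)}\log n)$ that is private for **all** distributions of total influence at most $\eta$ (Theorem 2). It needs no graphical model, no sign condition and no smallness of $\eta$.
3. We deduce that the discrete chain rule of [4] can underestimate the leakage by a polynomial factor, and that bounded total influence does not imply coupling independence (Corollary 2).

Sections II and III give related work and preliminaries. Section IV states the main theorem. Sections V and VI prove its two halves, and Section VII concludes. Longer proofs are in the appendices.

## II. Related Work

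### A. Data Correlation

Zhu et al. [5] and Liu et al. [6] scale the noise by sums of pairwise dependence coefficients. Song et al. [7] use $\infty$-Wasserstein distances and Markov quilts, and Bai et al. [8] extend the latter approach to general DP mechanisms. Lange et al. [9] treat unrestricted, Gaussian and Markov correlations. Rezaei et al. [10] prove an impossibility result for contagion with a giant component, where the total influence is large.

The closest work is that of Ghosh and Kleinberg [11]. They bound the leakage of DP mechanisms independently of $n$ under a multiplicative Dobrushin condition. That condition maximizes each pairwise interaction separately over the other tuples, and requires the sum to be below one. We instead bound the correlations that any single adversary sees. To our knowledge, neither a polynomial lower bound nor an $o(\sqrt n)$ upper bound was known for this class.

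### B. Prior Knowledge

Adversaries who know an arbitrary subset of the tuples were studied by Yang et al. [3] under the name Bayesian DP. Prior differential privacy [4] allows a class of joint distributions. Both fit the Pufferfish framework [12].

In sampling theory, prior knowledge is called a pinning, and our hypothesis is the $\ell_\infty$ form of spectral independence [13]. Two of our tools adapt ideas from that area. Lemma 1 uses a differential inequality in the spirit of the trickle-down equations of [14], [15]. Lemma 3 follows the pattern of local-to-global induction [13], [16]. The main new ingredients are Lemma 2 and the construction in Section VI.

## III. Preliminaries

### A. Notations

A database is $\mathbf x=(x_1,\dots,x_n)\in[0,1]^n$, drawn from a finitely supported distribution $\theta$. The adversary $\mathcal A_{i,\mathcal K}$ attacks $x_i$ and knows $\mathbf x_{\mathcal K}$. His unknown tuples are indexed by $\mathcal U=[n]\setminus(\mathcal K\cup\{i\})$.

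A *comparison* consists of an adversary, a value of $\mathbf x_{\mathcal K}$, and two distinct values $a,b$ of $x_i$ that both have positive probability together with $\mathbf x_{\mathcal K}$. We write $P^a,P^b$ for the two conditional laws, $\mathbb E^a,\mathbb E^b$ for their expectations, and $P^a_j,P^b_j$ for their marginals on $x_j$.

A *unit linear query* is a function $\sum_j f_j(x_j)$ in which each $f_j$ takes values in an interval of length one. The letters $C,c$ denote positive absolute constants that may change between occurrences. Logarithms are natural.

### B. Prior Differential Privacy

**Definition 1** ([3], [4]). The *leakage* of a mechanism $\mathcal M$ under $\theta$ is the supremum of
$$\log\frac{P^a(\mathcal M(\mathbf x)\in\mathcal S)}{P^b(\mathcal M(\mathbf x)\in\mathcal S)}$$
over comparisons and events $\mathcal S$. The mechanism satisfies *$\varepsilon$-prior differential privacy ($\varepsilon$-PDP)* for a class $\Theta$ if its leakage is at most $\varepsilon$ under every $\theta\in\Theta$.

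We write $l_m$ for the same supremum restricted to comparisons with $|\mathcal U|\le m$.

### C. Classical Facts

**Fact 1.** Let $\Phi$ be entire and $v\ge1$. If $|\Phi|\le1$ on $[-1,1]$ and $|\Phi|\le v$ on the unit circle, then $|\Phi(w)|\le v^{2|w|}$ for $|w|\le1$. This is the two-constants theorem [17] on each half-disc, where the arc has harmonic measure $\frac2\pi\left|\arg\frac{1+w}{1-w}\right|\le2|w|$.

**Fact 2** (Brascamp–Lieb [18]). A density $\varrho$ on an interval with $(\log\varrho)''\le-K<0$ has variance at most $1/K$.

**Fact 3** (Young [19]). For all $Q\ge1$ and all real $y$, we have $1+\sum_{r=1}^Q\cos(ry)/r\ge0$.

## IV. Total Influence and the Main Theorem

**Definition 2.** The *total influence* of $\theta$ is
$$\eta(\theta)=\max_{\text{comparisons}}\ \sum_{j\in\mathcal U}d_{TV}(P_j^a,P_j^b).$$

For binary tuples, the $j$th term is the absolute conditional Pearson coefficient of $x_i$ and $x_j$, times the ratio of their conditional standard deviations. In general,
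$$1+\eta(\theta)=\max\,(\mathbb E^aF-\mathbb E^bF),\tag{1}$$
where the maximum is over comparisons and unit linear queries $F$. Hence $1+\eta(\theta)$ is the largest shift of a conditional mean, the quantity that governs Gaussian leakage in [4].

Let $\Theta_{n,\eta}$ be the class of distributions on $n$ tuples with $\eta(\theta)\le\eta$. Define
$$\mathcal E_n(\eta,\varepsilon)=\inf_{\mathcal M}\ \sup_{\mathbf x}\ \mathbb E\Big|\mathcal M(\mathbf x)-\sum_jx_j\Big|,$$
where $\mathcal M$ ranges over all mechanisms that satisfy $\varepsilon$-PDP for $\Theta_{n,\eta}$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $\eta>0$, all $\varepsilon>0$ and all sufficiently large $n$,*
$$n^{\alpha(c\eta)}\ \le\ \mathcal E_n(\eta,\varepsilon)\ \le\ n^{\alpha(2\eta)}\log^2n .$$

*Proof.* For the upper bound, apply Theorem 2 with $m_0=\lceil n^{2\alpha(2\eta)}\rceil$ and budget $\min(\varepsilon,1)$. For the lower bound, apply Theorem 3 with $\gamma=\eta/C$. For large $n$, its bound $n^{\alpha(\gamma)}/\log^2n$ exceeds $(n+1)^{\alpha(\gamma/2)}$. ∎

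For independent tuples, error $1/\varepsilon$ suffices. Theorem 1 shows that no positive amount of influence preserves this. The exponent of the error is $\Theta(\eta)$ for small $\eta$ and $\frac12-\Theta(1/\eta)$ for large $\eta$.

## V. A Mechanism for General Correlations

Subsection V-A shows that total influence is stable under small tilts. Subsection V-B uses this to control strong adversaries, and Subsection V-C passes to weak ones. Throughout, $\theta\in\Theta_{n,\eta}$ is not a point mass, $\kappa=1+\eta$, and $f$ is a unit linear query.

### A. Stability under Tilting

**Lemma 1.** *For every comparison and every $|t|\le1/(4\kappa)$,*
$$\left|\log\frac{\mathbb E^ae^{tf}}{\mathbb E^be^{tf}}\right|\le2\kappa|t|,\qquad \log\mathbb E^be^{t(f-\mathbb E^bf)}\le\frac{\kappa|\mathcal U|t^2}4 .$$

*Proof.* We may assume that $t\ge0$ and $f_j\in[0,1]$. Let $\theta_t\propto e^{tf}\theta$ and $\kappa_t=1+\eta(\theta_t)$. In (1) it suffices to use sums of indicator functions. Hence $\kappa_t$ is a maximum of finitely many smooth functions of $t$, and its right derivative is the derivative of one maximizer.

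With all laws taken under $\theta_t$, that derivative is
$$\sum_{j\in\mathcal U}\sum_yf_j(y)\Big[P^a_j(y)(\mathbb E^{a,y}F-\mathbb E^aF)-P^b_j(y)(\mathbb E^{b,y}F-\mathbb E^bF)\Big].$$
Here the superscript $y$ denotes further conditioning on $x_j=y$.

The common mass $\min(P_j^a(y),P_j^b(y))$ multiplies $\mathbb E^{a,y}F-\mathbb E^{b,y}F-\kappa_t$, which is nonpositive. The remaining mass totals $2d_{TV}(P^a_j,P^b_j)$. It multiplies quantities of absolute value at most $\kappa_t$, by (1) with $x_j$ as the attacked tuple. Thus $\kappa_t'\le2\kappa_t^2$, which gives $\kappa_t\le2\kappa$ for $t\le1/(4\kappa)$.

The derivative of the first logarithm in the lemma is a difference of tilted means of $f$, so its absolute value is at most $2\kappa$. The second derivative of the second logarithm is the tilted variance
$$\sum_{j\in\mathcal U}\operatorname{Cov}\big(f_j,\mathbb E[f\mid x_j]\big)\le|\mathcal U|\cdot\tfrac14\cdot2\kappa .$$
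Integration gives both claims. ∎

**Corollary 1.** *If each tuple is released through an independent $\varepsilon_0$-DP randomizer with $\varepsilon_0\le1/(4\kappa)$, the leakage is at most $2\kappa\varepsilon_0$.*

*Proof.* The likelihood of each output is proportional to $e^{\varepsilon_0f}$ for a unit linear query $f$. ∎

Local mechanisms therefore lose only a constant factor. However, their error for sums is of order $\sqrt n$ [20].

### B. Adversaries with Strong Prior Knowledge

Let $\mathcal M_\lambda$ add to $f(\mathbf x)$ a noise with density $\frac1{\pi\lambda}\operatorname{sech}(y/\lambda)$. Its expected error is at most $2\lambda$.

**Lemma 2.** *If $m_0\ge16\kappa$ and $\lambda\ge\sqrt{\kappa m_0}\log(\kappa m_0)$, then $\mathcal M_\lambda$ has $l_{m_0}\le C\kappa/\lambda$.*

*Proof.* See Appendix A. ∎

So the Gaussian formula is a valid upper bound, up to a constant, until the adversary misses nearly $\lambda^2$ tuples.

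### C. Adversaries with Weak Prior Knowledge

**Lemma 3.** *For any mechanism, if $m>\eta$ and $l=l_{m-1}\le1$, then*
$$l_m\le l+\frac\eta m\,l(2+l).$$

*Proof.* Fix an event and a comparison with $|\mathcal U|=m$. Choose $j\in\mathcal U$ with $d=d_{TV}(P_j^a,P_j^b)\le\eta/m<1$. Let $G(a,y)$ be the probability of the event given $\mathbf x_{\mathcal K}$, $x_i=a$ and $x_j=y$. Let $G_a$ and $G_b$ be the averages of $G(a,\cdot)$ and $G(b,\cdot)$ under the law $\min(P_j^a,P_j^b)/(1-d)$.

The adversary $\mathcal A_{i,\mathcal K\cup\{j\}}$ gives $G_a\le e^lG_b$. The adversary $\mathcal A_{j,\mathcal K\cup\{i\}}$ gives $G(a,y)\le e^lG_a$ and $G(b,y)\ge e^{-l}G_b$ for all feasible $y$. The log-ratio is therefore at most
$$l+\log(1-d+de^l)-\log(1-d+de^{-l})\le l+d(l+l^2)+dl .\qquad∎$$

**Theorem 2.** *Let $0<\varepsilon\le1$, and let $m_0$ be an integer with $16\kappa\le m_0\le n$. Then $\mathcal M_\lambda$ satisfies $\varepsilon$-PDP for $\Theta_{n,\eta}$ whenever*
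$$\lambda\ge\max\Big\{\sqrt{\kappa m_0}\log(\kappa m_0),\ \frac{C\kappa}\varepsilon\Big(\frac n{m_0}\Big)^{2\eta}\Big\}.$$

*Proof.* The function $\varphi(l)=l/(2+l)$ is increasing and concave. While $l_{m-1}\le1$, Lemma 3 gives
$$\varphi(l_m)\le\Big(1+\frac{2\eta}m\Big)\varphi(l_{m-1})\le\Big(\frac m{m-1}\Big)^{2\eta}\varphi(l_{m-1}).$$
By Lemma 2 and induction on $m\ge m_0$,
$$\varphi(l_m)\le\tfrac12l_{m_0}(m/m_0)^{2\eta}\le\varepsilon/3\le\varphi(\varepsilon)$$
for all $m\le n$. Hence $l_m\le\varepsilon$. ∎

## VI. A Lower Bound for All Mechanisms

This section makes Example 1 rigorous. Subsection VI-A builds the distribution, Subsection VI-B bounds its influence, and Subsection VI-C gives the attack.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $\gamma,\varepsilon>0$ and all sufficiently large $n$, there is a distribution $\theta$ of $(x_0,\dots,x_n)$ with $\eta(\theta)\le C\gamma$ such that every mechanism with leakage at most $\varepsilon$ against $\mathcal A_{0,\emptyset}$ satisfies*
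$$\mathbb E_\theta\Big|\mathcal M(\mathbf x)-\sum_jx_j\Big|\ge\frac{n^{\alpha(\gamma)}}{\log^2n}.$$
*Each tuple takes polynomially many values.*

The mechanism may depend on $\theta$, need not satisfy DP, and has to resist only one adversary, who knows no tuples.

### A. The Joint Distribution

Set
$$k=\lceil\gamma\rceil,\qquad g=\gamma/k,\qquad\beta=g/4,\qquad T=\lfloor n^{\alpha(\gamma)}\rfloor,\qquad q=T/\log n .$$
Note that $k-1<\gamma$ and $k\beta=\gamma/4$. Let $\delta\in(0,\beta]$ be a small constant, chosen later in terms of $\gamma$ and $\varepsilon$. Set
$$R=\lfloor\beta/\delta^3\rfloor,\qquad\Lambda=\delta^2R,\qquad A=2^{R+1}/\delta,\qquad Q=\lceil e^{\Lambda/\beta}\rceil .$$
From now on $n$ is large. The symbols $O(\cdot)$ and $o(1)$ refer to $n\to\infty$. They may depend on $\gamma$ and $\delta$, and are uniform in everything else.

*Types.* There are two sets of types. Each type $t$ has a weight $w_t$ and a bias $\beta_t$.

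| Set | Number of types | Weight of the $r$th type | Bias | Purpose |
|---|---|---|---|---|
| $\mathcal T_1$ | $R$ | $2^rn^{-k}$ | $\delta$ | links the secret to $u$ |
| $\mathcal T_2$ | $T$ | $Ar^{1/g}n^{-k}$ | $\beta$ | discloses $u$ gradually |

*Packings.* A *group* is a $k$-subset of $[n]$ together with a type $t$ and a sign. Its weight is $k!\,w_t/2$. A *packing* $z$ is a set of groups whose subsets are disjoint, and $W(z)$ is the product of their weights. Let $z_j$ be the group containing $j$, or $\bot$ if there is none. Let $N_t$ be the number of groups of type $t$. The *parity* $\sigma_t$ is the product of their signs, with $\sigma_t=1$ if $N_t=0$.

*The law.* By Fact 3,
$$H(y)=\beta\Big(1+\sum_{r=1}^Q\frac{\cos(ry/q)}r\Big)\ge0 .$$
Draw $u\in[0,1]$, a secret $\xi\in\{\pm1\}$, a packing $z$ and signs $s\in\{\pm1\}^n$ with joint density proportional to
$$W(z)\prod_t(1+\beta_tu\sigma_t)\prod_{t\in\mathcal T_1}(1+\delta\xi\sigma_t)\cdot\big(1+uH(S)\big),\qquad S=\sum_js_j.\tag{2}$$

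Put $x_0=(1+\xi)/2$ and $x_j=(1+s_j)/4+\iota(z_j)$, where $\iota$ is any injection into $[0,1/n]$. This defines $\theta$. Knowing $x_j$ is the same as knowing $(s_j,z_j)$, and
$$4\sum_{j=0}^nx_j-n=S+O(1).\tag{3}$$

### B. Influence under Arbitrary Prior Knowledge

**Proposition 1.** $\eta(\theta)\le C\gamma$.

*Proof.* See Appendix C. ∎

The idea is as follows. A parity is hidden as soon as one group of its type is unknown. An adversary who misses $M$ tuples therefore learns the parities of the $\tau$ rarest types, where $\tau$ is proportional to $(n/M)^\gamma$. By symmetry, he cannot choose which types these are.

His variance for $u$ is then about $1/(\beta^2\tau)$, so one tuple moves his estimate of $u$ by about $1/(\beta\tau)$. Only about $g\tau$ types are partly known, and only these affect the marginals of the unknown tuples. Each does so at rate $k\beta$ per unit of $u$. The product of the last three quantities is $kg=\gamma$.

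Two lemmas make this precise. For $O\subseteq[n]$ with $|O|=M$ and fields $h_t\in[-1,1]$, let
$$\nu_{O,h}(z)\propto W(z)\exp\Big(\sum_th_t\sigma_t\Big)$$
on packings inside $O$. Put $\mu_t=w_tM^k$ and $\omega_t=\min(\mu_t,\mu_t^{-2})$. Let $\mathcal W$ be the 1-Wasserstein distance for the metric $|z\triangle z'|$.

**Lemma 4.** *The law $\nu=\nu_{O,h}$ has the following properties.*

1. *$\mathbb EN_t\le e^2\mu_t$ and $\nu(N_t=0)\le C\mu_t^{-3}$.*
2. *$\mathcal W(\nu_{O,h},\nu_{O\setminus\{j\},h})=o(1)$ and $\mathcal W(\nu_{O,h},\nu_{O,h'})\le C\|h-h'\|_1$.*
3. *$|\operatorname{Cov}(F,\sigma_t)|\le Ck\omega_t$ for every unit linear query $F$ of $(z_j)_{j\in O}$.*
4. *$\sum_{t'\ne t}|\operatorname{Cov}(\sigma_{t'},\sigma_t)|\le o(1)\,\omega_t$.*

Let $S_m$ be a sum of $m\le n$ independent uniform signs, and put
$$H_m(y)=\mathbb EH(y+S_m),\qquad J_m(y,u)=\frac{u\,\mathbb E[S_mH(y+S_m)]}{1+uH_m(y)}.$$
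Under (2), $J_m(y,u)$ is the conditional mean of the sum of $m$ signs, given $u$ and given the other signs with sum $y$.

**Lemma 5.** *We have $|H_m'|=O(1/q)$, $|\partial_yJ_m|\le C\beta$ and $|\partial_uJ_m|=O(q)$. If $m\ge T^2$, then $|\partial_uJ_m|=o(1)$.*

Both lemmas are proved in Appendix B.

### C. Leakage to the Weakest Adversary

Write $\|y\|$ for the distance from $y/q$ to $2\pi\mathbb Z$. Put $H^*=H(0)=\max H$. This number does not depend on $n$, and $H^*\ge\beta\log Q\ge\Lambda$.

**Proposition 2.**
$$\Pr\Big(\|S\|\le\frac1Q\ \Big|\ \xi=1\Big)\ge\frac{cH^*}Q,\qquad\Pr\Big(\|S\|\le\frac3Q\ \Big|\ \xi=-1\Big)\le\frac{CH^*}{\Lambda Q}.$$

*Proof.* The factors of (2) that involve $\sigma_t$ can be written as $c_t(1+v_t\sigma_t)$ with $|v_t|\le\tanh1$. Here $c_t=1+\delta^2u\xi$ on $\mathcal T_1$ and $c_t=1$ on $\mathcal T_2$. Let
$$\tilde Z(v)=\sum_zW(z)\prod_t(1+v_t\sigma_t).$$
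In $\partial_{v_t}\tilde Z$, the packings with $N_t\ge1$ cancel when one sign is flipped. Hence
$$\partial_{v_t}\log\tilde Z=\frac{\nu(N_t=0)}{1+v_t}\le C\mu_t^{-3},$$
by Lemma 4 with $M=n$. Since $\sum_t\mu_t^{-3}\le2$, the value $\tilde Z(v)$ is within a factor $C$ of $\tilde Z(0)$. Also $H_n(0)=\beta+o(1)\le1$.

It follows that the density of $u$ given $\xi$ is within a factor $C$ of the density proportional to $(1+\delta^2u\xi)^R$. For $\xi=1$ the latter is increasing. For $\xi=-1$ its ratio to $e^{-\Lambda u}$ is decreasing. So $\bar u_\xi=\mathbb E[u\mid\xi]$ satisfies $\bar u_1\ge c$ and $\bar u_{-1}\le C/\Lambda$.

Given $\xi$, the density of $s$ with respect to the uniform law is
$$\mathbb E_{u\mid\xi}\left[\frac{1+uH(S)}{1+uH_n(0)}\right],$$
which lies between $\frac12(1+\bar u_\xi H(S))$ and $1+\bar u_\xi H(S)$. Under the uniform law, $S/q$ becomes uniform modulo $2\pi$, because $\cos^n(r/q)\to0$ for each fixed integer $r\ne0$. Finally, $H\le H^*$ everywhere, and $H(S)\ge H^*/2$ when $\|S\|\le1/Q$. Both bounds follow, using $H^*\ge\Lambda$ for the second. ∎

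*Proof of Theorem 3.* Suppose that the expected error is below $n^{\alpha(\gamma)}/\log^2n=o(q)$. The proof above shows that each value of $\xi$ has probability bounded below independently of $n$. By (3) and Markov's inequality, $\hat S=4\mathcal M(\mathbf x)-n$ is within $q/Q$ of $S$ with probability $1-o(1)$, given either value of $\xi$.

By Proposition 2, the event $\|\hat S\|\le2/Q$ then has likelihood ratio at least $c\Lambda$. Since $\Lambda\to\infty$ as $\delta\to0$, we can fix $\delta$ with $c\Lambda>e^\varepsilon$. The leakage then exceeds $\varepsilon$. Proposition 1 supplies the influence bound. ∎

The distinguishing event has probability bounded away from zero. Theorem 3 therefore also holds when the privacy inequality is allowed an additive slack $o(1)$.

**Corollary 2.** *Fix $0<\gamma\le1$. There are distributions with full support on a finite product domain and total influence at most $C\gamma$ for which the following hold.*

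1. *The Laplace mechanism for the sum with scale $\lambda=n^{\alpha(\gamma)}/\log^3n$ leaks more than $1$ to $\mathcal A_{0,\emptyset}$. The chain rule of [4, Theorem 5] gives $O(\log n/\lambda)$ for this adversary.*
2. *Every coupling of the laws given $x_0=0$ and $x_0=1$ has expected Hamming distance $\Omega(n^{\alpha(\gamma)}/\log n)$. In particular, coupling independence [21] fails.*

*Proof.* Take $\theta$ as above with $\varepsilon=1$. Since $k=1$, the support is full and $x_1,\dots,x_n$ are exchangeable. The leakage exceeds $1$ by Theorem 3.

The chain rule starts from at most $1/\lambda$ and adds one term $\pm\log(\mathbb E^ae^{-x_j/\lambda}/\mathbb E^be^{-x_j/\lambda})$ for each $m=|\mathcal U|$. By exchangeability, that term has absolute value at most $(e^{1/\lambda}-1)C\gamma/m$. Summing over $m$ proves the first claim.

By Proposition 2, in any coupling the two values of $S$ differ by at least $2q/Q$ with probability bounded below. This proves the second claim. ∎

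## VII. Conclusion

Under total influence $\eta$ and arbitrary prior knowledge, the optimal error for a private sum is $n^{\gamma/(1+2\gamma)}$ with $\gamma=\Theta(\eta)$. A bound on the total influence therefore cannot, by itself, justify noise that is independent of the database size. It does guarantee that error polynomially below $\sqrt n$ is achievable.

Two questions remain open. We have not determined the constant in $\gamma=\Theta(\eta)$. Our lower bound also uses tuples of $O(\log n)$ bits, and we do not know the optimal error for binary tuples.

## Appendix A: Proof of Lemma 2

Fix a comparison with $|\mathcal U|\le m_0$. Put $v=\sqrt{\kappa m_0}\ge4\kappa$ and $Y=f-\mathbb E^bf$. The function
$$\Phi(z)=\frac{\mathbb E^ae^{zY}-\mathbb E^be^{zY}}z$$
is entire. For real $|t|\le1/v$, Lemma 1 gives $\mathbb E^be^{tY}\le e^{1/4}$, $\mathbb E^ae^{tY}\le e^{3/4}$ and
$$|\Phi(t)|\le e^{1/4}\,\frac{e^{2\kappa|t|}-1}{|t|}\le4\kappa .$$

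In the strip $|\operatorname{Re}z|\le1/v$, the numerator of $\Phi$ has modulus at most $4$. So $|\Phi(z)|\le4v$ there when $|z|\ge1/v$. Applying Fact 1 to $\Phi(w/v)/(4\kappa)$, we get $|\Phi(z)|\le4\kappa v^{2v|z|}$ throughout the strip. Put $V=Y/\lambda$. Since $\lambda\ge2v\log v$,
$$|\mathbb E^ae^{wV}-\mathbb E^be^{wV}|\le\frac{4\kappa}\lambda|w|e^{|w|}\qquad\text{for }|\operatorname{Re}w|\le2.\tag{4}$$

The output density at $\mathbb E^bf+\lambda y$ is $\mathbb E\operatorname{sech}(V-y)/(\pi\lambda)$. Replacing $V$ by $-V$ if needed, assume $y\ge0$. The identity $\operatorname{sech}x=2e^x-e^{2x}\operatorname{sech}x$ and the Fourier transform of $\operatorname{sech}$ give
$$\operatorname{sech}(V-y)=2e^{-y}e^V-\frac{e^{-2y}}2\int_{\mathbb R}e^{(2+\mathrm i\zeta)V}e^{-\mathrm i\zeta y}\operatorname{sech}\frac{\pi\zeta}2\,d\zeta .$$
Apply (4) to both terms. The resulting integral converges because $\pi/2>1$. Hence
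$$|\mathbb E^a\operatorname{sech}(V-y)-\mathbb E^b\operatorname{sech}(V-y)|\le Ce^{-y}\kappa/\lambda .$$

Lemma 1 also gives $\mathbb E^bY^2\le v^2/2$, so $\mathbb E^b|V|\le1$. By Jensen's inequality,
$$\mathbb E^b\operatorname{sech}(V-y)\ge\mathbb E^be^{-y-|V|}\ge e^{-y-1}.$$
The ratio of the two output densities is therefore at most $1+C\kappa/\lambda$. ∎

## Appendix B: Proofs of Lemmas 4 and 5

### Proof of Lemma 4

We prove the lemma also for the models obtained by deleting some of the types.

*Counts.* Removing one group changes $\exp(\sum h_t\sigma_t)$ by a factor of at most $e^2$. So a given group of type $t$ is present with probability at most $e^2k!\,w_t/2$. This gives $\mathbb EN_t\le e^2\mu_t$, and the same argument gives $\nu(N_t=1)\le e^2\mu_t\,\nu(N_t=0)$. A given index is covered with probability at most
$$p=e^2kn^{k-1}\sum_tw_t=O(T^{1+1/g}/n)=o(1).$$
The last step holds because $\alpha(\gamma)(1+1/g)=(\gamma+k)/(1+2\gamma)<1$.

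The bound on $\nu(N_t=0)$ is trivial if $\mu_t<1$. If $\mu_t\ge1$, then $M\to\infty$, since $\max_tw_t\to0$. Conditioning on $N_t=0$ deletes type $t$. So with conditional probability at least $1/2$, at least $(1-2p)M$ indices are uncovered.

The ways to place three groups of type $t$ on those indices have total weight at least $(1-o(1))\mu_t^3/6$, and they cost a field factor of at most $e^2$. Hence $1\ge\nu(N_t=3)\ge c\mu_t^3\,\nu(N_t=0)$. This proves part 1, and also
$$\nu(N_t=0)\,\mathbb EN_t+\nu(N_t=1)\le C\omega_t.\tag{5}$$

*Covariances.* Let $D<\infty$ be the supremum of $\mathcal W(\nu_{O,h},\nu_{O\setminus\{j\},h})$ over $O$, $j$, $h$ and sets of deleted types. Let $\Psi$ be a 1-Lipschitz function of the packing.

The conditional laws given $\sigma_t$ do not depend on $h_t$. Setting $h_t=0$ therefore changes $\operatorname{Cov}(\Psi,\sigma_t)$ by a factor of at most $C$. When $h_t=0$, the signs of the groups of type $t$ are independent and uniform given everything else, and
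$$\operatorname{Cov}(\Psi,\sigma_t)=\nu(N_t=0)\big(\mathbb E[\Psi\mid N_t=0]-\mathbb E\Psi\big)+\mathbb E[\Psi\sigma_t;\,N_t\ge1].\tag{6}$$

Given the groups of type $t$, the other groups follow the model with type $t$ deleted and $kN_t$ indices removed. By (5), the first term of (6) thus has absolute value at most $C\omega_t(1+kD)$. Flipping one sign shows that the second has absolute value at most $1$. Since $\partial_{h_t}\mathbb E\Psi=\operatorname{Cov}(\Psi,\sigma_t)$, Kantorovich duality gives
$$\mathcal W(\nu_{O,h},\nu_{O,h'})\le C(1+kD)\|h-h'\|_1.\tag{7}$$

*Removing an index.* Given that $j$ is uncovered, $\nu_{O,h}$ equals $\nu_{O\setminus\{j\},h}$. Given a group that covers $j$, the other groups follow the model with $k$ indices removed and at most one field negated. By (7), $D\le Cp(1+kD)$. Hence $D=o(1)$, and part 2 follows.

For part 3, $F$ is a constant plus one term per group, each of absolute value at most $k$. So $F$ is $k$-Lipschitz, and the first term of (6) is at most $Ck\omega_t$ in absolute value. Each term of $F$ involves at most one sign, so only $N_t=1$ contributes to the second term. That contribution is at most $k\,\nu(N_t=1)\le Ck\omega_t$.

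For part 4, take $\Psi=\frac12\sum_{t'\ne t}\pm\sigma_{t'}$ with arbitrary fixed signs. This function ignores the groups of type $t$. So the second term of (6) vanishes, and the bound on the first improves to $C\omega_tkD$. ∎

### Proof of Lemma 5

Write $I_m(y)=\mathbb E[S_mH(y+S_m)]$. Direct computation gives
$$H_m(y)=\beta+\beta\sum_{r=1}^Q\frac{\cos(ry/q)}r\cos^m\frac rq,\qquad I_m(y)=-\beta m\sum_{r=1}^Q\frac{\sin(ry/q)}r\sin\frac rq\cos^{m-1}\frac rq .$$
Thus $|H_m'|\le\beta Q/q$. Since $J_0=0$, assume $m\ge1$. For large $n$ we have $\frac12\le\cos(r/q)\le e^{-r^2/(2q^2)}$. We also have
$$\frac1q\sum_{r\ge1}e^{-mr^2/(4q^2)}\le\sqrt{\frac\pi m},\qquad\frac rq\,e^{-mr^2/(4q^2)}\le\frac1{\sqrt m}.$$
These give $|H_m'|\le C\beta/\sqrt m$, $|I_m|\le C\beta\sqrt m$ and $|I_m'|\le C\beta$. As $H_m\ge0$,
$$|\partial_yJ_m|\le|I_m'|+|I_mH_m'|\le C\beta,\qquad|\partial_uJ_m|\le|I_m|\le2\beta Q\,\frac mq\,e^{-m/(2q^2)}.$$
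The last expression is always $O(q)$. It is $o(1)$ when $m\ge T^2=q^2\log^2n$. ∎

## Appendix C: Proof of Proposition 1

### Step 1: The conditional law

Condition on $\xi$ and on feasible values of all but $m$ of the tuples $x_1,\dots,x_n$. Call a group *known* if it contains a fixed index. Let $O$ be the set of indices that are neither fixed nor in a known group, and let $M=|O|\le m$. Let $y$ be the sum of the fixed $s_j$.

Given $u$ as well, the packing is independent of $s$. The remaining groups follow $\nu_{O,h}$ with
$$h_t=\pm\big(\operatorname{artanh}(\beta_tu)+\mathbf 1_{t\in\mathcal T_1}\operatorname{artanh}(\delta\xi)\big),\qquad|h_t|\le3\beta_t .$$
The sign is the parity of the known groups of type $t$. The full parity $\sigma_t$ differs from the parity in $\nu_{O,h}$ by this fixed sign.

Put $\tau_0=A^{-g}(n/M)^\gamma$, interpreted as $\infty$ if $M=0$, and let $\tau=\min(T,\tau_0)$. The $r$th type of $\mathcal T_2$ has $\mu_t=(r/\tau_0)^{1/g}$. Summing geometric series on $\mathcal T_1$ and comparing with an integral on $\mathcal T_2$ gives
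$$\Omega_1:=\sum_{t\in\mathcal T_1}\omega_t\le4,\qquad\Omega_2:=\sum_{t\in\mathcal T_2}\omega_t\le1+2g\tau .\tag{8}$$

Let $F$ be a unit linear query of the unknown tuples, and let $\phi(u)$ be its conditional mean given $u$. Averaging $F$ over either $s$ or $z$ leaves a unit linear query of the other. The unknown $s_j$ are exchangeable. So Lemma 4(3) gives
$$|\phi'(u)|\le Ck(\delta\Omega_1+\beta\Omega_2)+|\partial_uJ_m|.\tag{9}$$

### Step 2: The posterior of $u$

The conditional density of $u$ is $\varrho(u)\propto Z(u)(1+uH_m(y))$. Here $Z(u)$ is the sum of the packing factors of (2) over all consistent packings. The factor $1+uH_m(y)$ is log-concave. With $\ell_t=\beta_t\sigma_t/(1+\beta_tu\sigma_t)$,
$$(\log Z)'=\sum_t\mathbb E\ell_t,\qquad(\log Z)''=-\sum_t(\mathbb E\ell_t)^2+\sum_{t\ne t'}\operatorname{Cov}(\ell_t,\ell_{t'}).\tag{10}$$
Each $\ell_t$ is an affine function of $\sigma_t$ with slope at most $2\beta_t$. By Lemma 4(4) and (8), the last sum is $o(1)(1+\tau)$.

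For $r\le\tau/30$, the $r$th type of $\mathcal T_2$ has $\mu_t\le1/30$. By Lemma 4(1), its parity takes one fixed value with probability at least $3/4$. Since $\frac45\beta\le|\ell_t|\le\frac43\beta$, we get $|\mathbb E\ell_t|\ge\beta/4$. Consequently
$$(\log\varrho)''\le-c\beta^2\tau\qquad\text{whenever }\tau\ge60.\tag{11}$$

### Step 3: Comparing two conditional laws

Take a comparison in which $x_0$ is known or attacked. Its two sides give functions $\phi_a,\phi_b$ and densities $\varrho_a,\varrho_b$. Their values of $M$ differ by at most $k-1$. Moreover $\tau=T$ unless $M\ge A^{-1/k}T^2$. So their values of $\tau$ have ratio $1+o(1)$. Below, $\tau$ denotes the value for side $b$.

Let $\psi=\log(\varrho_a/\varrho_b)$, and interpolate by the densities proportional to $\varrho_be^{\zeta\psi}$ for $0\le\zeta\le1$. Let $\mathsf V\le1$ be the largest variance of $u$ along this path. By (11) and Fact 2,
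$$\mathsf V\le\frac C{1+\beta^2\tau}.$$
The derivative of the mean of $\phi_b$ along the path is $\operatorname{Cov}(\phi_b,\psi)$. Therefore
$$|\mathbb E^aF-\mathbb E^bF|\le\|\phi_a-\phi_b\|_\infty+\mathsf V\,\|\phi_b'\|_\infty\|\psi'\|_\infty.\tag{12}$$

If $m\ge T^2$, then $|\partial_uJ_m|=o(1)$ by Lemma 5. If $m<T^2$, then $\tau\ge A^{-g}T$, so $\mathsf V|\partial_uJ_m|=O(q/T)=o(1)$. In either case, (8), (9) and $g=4\beta$ give
$$\mathsf V\,\|\phi_b'\|_\infty\le Ck.\tag{13}$$

### Step 4: The three kinds of adversary

It suffices to show that $|\mathbb E^aF-\mathbb E^bF|\le C\gamma$ for every comparison and every unit linear query $F$ of $\mathbf x_{\mathcal U}$.

*Case 1: $x_0$ is known.* Each side has at most one known group that the other lacks, namely the group containing $i$. The sets $O$ differ in at most $2(k-1)$ indices. The fields differ in at most two types, by at most $6\beta$ each. By Lemma 4(2), given $u$, the remaining groups can be coupled at expected distance at most $C\beta$.

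Under this coupling, the expected number of $j\in\mathcal U$ with different $z_j$ is at most $2(k-1)+Ck\beta$. The value of $y$ changes by at most $2$. By Lemma 5, the total variation distances of the unknown $s_j$ then sum to at most $C\beta$. Hence $\|\phi_a-\phi_b\|_\infty\le C\gamma$.

The coupling changes at most $C$ parities in expectation. So (10) and $|H_m'|=o(1)$ give $\|\psi'\|_\infty\le C\beta$. By (12) and (13), the total is at most $C\gamma+Ck\beta\le C\gamma$.

*Case 2: $x_0$ is attacked.* Only the fields on $\mathcal T_1$ differ, by at most $3\delta$ each. Interpolate between them. Lemma 4(3) gives
$$\|\phi_a-\phi_b\|_\infty\le Ck\delta\,\Omega_1\le C\gamma .$$
Lemma 4(1) gives $\operatorname{Var}\sigma_t\le C\min(1,\mu_t)$. Together with (10) and Lemma 4(4), this yields
$$\|\psi'\|_\infty\le C\delta^2\sum_{t\in\mathcal T_1}\min(1,\mu_t)+o(1).$$
If $\sum_{t\in\mathcal T_1}\mu_t\le1$, the right side is at most $C\beta$, and we finish as in Case 1.

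Otherwise $(M/n)^k>2^{-R-1}$. Then $m\ge T^2$, and the $r$th type of $\mathcal T_2$ has $\mu_t\ge r/\delta$. Thus $\Omega_2\le2\delta^2$, and (9) gives $\|\phi_b'\|_\infty\le Ck\delta$. The last term of (12) is then at most $Ck\delta^3R+o(1)\le C\gamma$.

*Case 3: $x_0$ is unknown.* Let $d=d_{TV}(P_0^a,P_0^b)$. Conditioning on $x_0$ and using Cases 1 and 2 gives
$$|\mathbb E^aF-\mathbb E^bF|\le C\gamma+d(1+C\gamma).$$
If $\gamma\ge1$, the bound $d\le1$ suffices.

If $\gamma<1$, then $k=1$. Replacing $x_i=b$ by $x_i=a$ changes at most two parities and changes $H(S)$ by $o(1)$. It therefore multiplies (2) by a constant depending only on $a$ and $b$, times a factor in $[e^{-C\beta},e^{C\beta}]$. Hence $d\le C\beta\le C\gamma$.

In all three cases the bound $C\gamma$ holds, so $\eta(\theta)\le C\gamma$. ∎
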